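# Policy Iteration over LQR Terminal Costs: Convergence Is Undecidable Already for Two-Step Horizons

Claude

*Autonomous unpublished manuscript*

**Abstract.** Terminal cost policy iteration computes an $N$-step receding-horizon gain and evaluates it by an $M$-step rollout, bootstrapped from the current terminal cost. For the linear quadratic regulator (LQR), Baltussen et al. proved local convergence and gave computable sufficient conditions for convergence on a region. We show that no computable condition on the initial terminal cost can be both necessary and sufficient. Let $2\le N\le M\le 2N-2$, which includes $N=M=2$. For every recursively enumerable set $\mathcal S$, we construct an unconstrained LQR problem with real algebraic data and positive definite weights, together with matrices $\bar P$ and $\bar Z$. The exact, undamped iteration started at $\bar P+2^{-s}\bar Z$ converges to the Riccati solution if and only if $s\in\mathcal S$. On all these runs, the iterates are bounded and every gain is stabilizing. The proof embeds smooth maps, up to an arbitrarily small error, in the iteration.

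**Index Terms.** Linear quadratic regulator, policy iteration, receding-horizon control, undecidability.

## I. Introduction

The classical iterations for the LQR problem have simple convergence theories. Value iteration converges from every positive semidefinite matrix, and exact policy iteration (PI) converges from every stabilizing gain [2]. Baltussen, Lawrence, Katriniok, Mesbah and Heemels [1] study a scheme between the two, designed to refine a predictive controller online. The terminal cost defines a receding-horizon policy, and a finite rollout of that policy defines the next terminal cost.

They prove that the Riccati solution is locally attracting for all horizons [1, Thm. 3]. They also give computable sufficient conditions for convergence on an order interval [1, Cor. 2]. The question here is how far such conditions can be improved. The update is an explicit rational map whose desired fixed point is known, so one might hope to describe its region of attraction exactly.

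We show that this is impossible, even for the horizons $N=M=2$ of the receding-horizon example in [1]. The iteration can run an arbitrary counter machine and converge exactly when that machine halts. The underlying mechanism is that the gain for one part of the state can be planned with one part of the terminal cost and then evaluated against another.

### A. Related Work

*1) Lookahead and truncated evaluation.* Efroni et al. [3] analyze the same backup for finite Markov decision processes and show that a single step can increase the error. Winnicki et al. [4] obtain divergence when function approximation is added. In our setting the quadratic value class is exact and there is no estimation error.

*2) Undecidability in control and learning.* Stability is undecidable for piecewise affine systems [5], and Löfberg [6] recently proved this for constrained linear model predictive control. Both results use switching or constraints, which are absent here. Graça and Zhong [7] design an analytic, nonrational map with a noncomputable basin of attraction. Andrade et al. [8] prove that replicator dynamics is Turing complete, with undecidable reachability. We know of no earlier result of this kind for a policy iteration on the LQR problem.

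*3) Borrowed techniques.* Our plants are cyclic reformulations of periodic systems [9]. Storing data in coordinates that move at constant rates follows [10]. Using sign symmetries to protect small coordinates is standard for heteroclinic cycles [11].

### B. Contributions

**1. Undecidability of convergence.** For $2\le N\le M\le2N-2$ and algebraic data, every recursively enumerable set is the convergence set along a line of initial terminal costs (Theorem 1).

**2. Limits on certificates and rates.** For one fixed plant, every sound terminating test misses infinitely many convergent initializations. The transient has no computable bound, and the region of attraction is not semialgebraic (Corollary 1).

**3. Embedding of smooth maps.** For a suitable plant, a power of the update follows a prescribed smooth map on a box, up to a prescribed $C^2$ error (Theorem 2).

### C. Notation

$\mathbb S^d$ and $\mathbb S^d_{++}$ denote the symmetric and the positive definite matrices, and $\|\cdot\|$ is the spectral norm. For a matrix of size $d=2h$, $X_{11}$ is its leading $h\times h$ block. The $C^2$ norm of a map is the largest supremum norm of the map and its first two derivatives. "Algebraic" means real algebraic.

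## II. Terminal Cost Policy Iteration

### A. Setting and Main Result

Consider $x^+=Ax+Bu$ with stage cost $x^\top Qx+u^\top Ru$, and write

$$
\begin{aligned}
\mathcal T_K(P)&=Q+K^\top RK+(A+BK)^\top P(A+BK),\\
G(P)&=-(R+B^\top PB)^{-1}B^\top PA,\qquad \mathcal R(P)=\mathcal T_{G(P)}(P).
\end{aligned}
$$

Let $P^\star$ be the stabilizing solution of $\mathcal R(P)=P$. The truncated PI scheme of [1] is

$$
K_k=G(\mathcal R^{N-1}(P_k)),\qquad P_{k+1}=\mathcal T_{K_k}^{M}(P_k). \tag{1}
$$

> **Problem Statement:** Given an LQR problem and $P_0$, can one decide whether (1) converges to $P^\star$?

**Theorem 1 (Undecidability).** *Let $2\le N\le M\le2N-2$, and let $\mathcal S\subseteq\mathbb N_0$ be recursively enumerable. There exist matrices $A,B,Q,R,\bar P,\bar Z$ with algebraic entries, with $(A,B)$ stabilizable, $Q\succ0$ and $R\succ0$, and a matrix $P_{\max}\succ\mathcal R(P_{\max})$, with the following property. For every $s\in\mathbb N_0$, iteration (1) started at $P_0=\bar P+2^{-s}\bar Z$ satisfies:*

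1. *$P_k\to P^\star$ if and only if $s\in\mathcal S$;*
2. *$P^\star\preceq P_k\preceq P_{\max}$ for all $k$;*
3. *$A+BK_k$ is Schur for all $k$.*

No other sets can occur in item 1. Indeed, by [1, Thm. 3] some ball around $P^\star$ is attracted to $P^\star$, and exact arithmetic detects entry into that ball.

**Corollary 1 (Limits of certification).** *For these horizons, there is one LQR problem with algebraic data for which the following hold.*

- *(a) Every terminating test that accepts only convergent initializations rejects infinitely many convergent ones.*
- *(b) For small $\delta>0$, no computable function of $s$ bounds the number of iterations that the convergent runs need to reach $\|P_k-P^\star\|\le\delta$.*
- *(c) The region of attraction of $P^\star$ is not semialgebraic.*

*Proof.* Take $\mathcal S$ undecidable. A test violating (a), corrected on finitely many inputs, would decide $\mathcal S$. So would a bound violating (b), once the $\delta$-ball is attracted to $P^\star$. A semialgebraic set meets a line in finitely many intervals, which would make $\mathcal S$ finite or cofinite. ∎

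**Remark 1 (Scope).** Theorem 1 concerns individual initializations of (1), without the safeguards of [1]. We do not claim that the whole interval $[Q,P_{\max}]$ is invariant. The plants are large and finely tuned, and we make no claim about perturbed data.

### B. Error Coordinates

**Lemma 1 (Normal form).** *Let $F$ be Schur and $B$ arbitrary. There is a stabilizable LQR problem with $Q,R\succ0$ for which $E_k=P_k-P^\star$ obeys (1) with data $(F,B,0,I)$ and has the same closed-loop matrices. Its data are algebraic if $F$ and $B$ are.*

*Proof.* Let $X_F-F^\top X_FF=I$. For a small rational $\epsilon>0$, set

$$
\begin{gathered}
P^\star=\epsilon X_F,\qquad R=I-B^\top P^\star B,\qquad K^\star=-R^{-1}B^\top P^\star F,\\
A=F-BK^\star,\qquad Q=\epsilon I-K^{\star\top}RK^\star .
\end{gathered}
$$

Then $Q,R\succ0$, and direct expansion gives

$$
\mathcal T_{K^\star+K}(P^\star+E)=P^\star+K^\top K+(F+BK)^\top E(F+BK).
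$$

Minimizing over $K$ proves the claim. ∎

In these coordinates $E\succeq0$ is preserved. Moreover, $P^\star+\beta X_F$ is a strict Riccati supersolution for every $\beta>0$. Item 2 of Theorem 1 therefore reduces to uniform boundedness of $E_k$.

## III. Ring Plants

### A. Links and Tracks

A *ring* of even length $L$ is the plant

$$
x_{i-1}^+=D_ix_i+B_iu_i,\qquad x_i\in\mathbb R^d,\quad i\in\mathbb Z_L,
$$

with each $D_i$ invertible. *Link* $i$ is the pair $(W_i,D_i)$, where $W_i=B_iB_i^\top$. It is *input-free* if $W_i=0$, *idle* if it equals $(0,I)$, and a *unit link* if it equals $(I,I)$. Define

$$
\mathcal L_i(X;Y)=D_i^\top(I+YW_i)^{-1}(X+YW_iY)(I+W_iY)^{-1}D_i
$$

and $\mathcal R_i(Y)=\mathcal L_i(Y;Y)$. The first map evaluates, against $X$, the gain that is greedy for $Y$.

Block-diagonal matrices $E=\operatorname{diag}(E_i)$ remain block diagonal. For $N=M=2$, the iteration reads

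$$
Y_i=\mathcal R_{i-1}(E_{i-2}),\qquad E_i^+=\mathcal L_i\big(\mathcal L_{i-1}(E_{i-2};Y_{i-1});Y_i\big). \tag{2}
$$

The closed loop is Schur if and only if the following product is Schur:

$$
\prod_{i=1}^L(I+W_iY_i)^{-1}D_i. \tag{3}
$$

**Lemma 2 (Other horizons).** *If $2\le N\le M\le2N-2$, then (2) is reproduced on a longer ring by the iteration with horizons $(N,M)$, with the same product (3).*

*Proof.* Put $\psi(i)=\lfloor iM/2\rfloor$. Move link $i$ to index $\psi(i)$ and make all other links idle. Store $E_i$ at every position in $[\psi(i),\psi(i+1))$.

Since $\lceil M/2\rceil<N\le M$, position $\psi(i)-N$ stores $E_{i-2}$. The gain of link $\psi(i)$ is thus greedy for $\mathcal R_{i-1}(E_{i-2})$. A rollout of length $M$ ending in $[\psi(i),\psi(i+1))$ starts from $E_{i-2}$, and the only non-idle links it can cross are $\psi(i-1)$ and $\psi(i)$. ∎

From now on $N=M=2$. Fix an even position $i_0$. *Track* $j$ is the block located at position $i_0+j+2k$ at iteration $k$. It *leads* link $i$ if $i\equiv j\pmod 2$. Recursion (2) then says:

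> If track $j$ leads link $i$, tracks $j$ and $j+1$ both cross it by the map $\mathcal L_i(\cdot\,;Y)$. The *plan* $Y$ is $\mathcal R_{i-1}$ applied to the value that track $j$ had before crossing link $i-1$.

If link $i-1$ is input-free, the plan equals the leader's actual value. Unless stated otherwise, every link with an input is preceded by an input-free link, and idle links are inserted to obtain the required leader.

We use one identity repeatedly. For a link $(\Omega^2,I)$ with $\Omega\succ0$ and an invertible plan $Y$, put $U=(I+\Omega^{-1}Y^{-1}\Omega^{-1})^{-1}$. Then

$$
\Omega\,\mathcal L(X;Y)\,\Omega=U\big(I+\Omega^{-1}Y^{-1}XY^{-1}\Omega^{-1}\big)U. \tag{4}
$$

The right side is analytic in $\Omega^{-1}$ and equals $I$ at $\Omega^{-1}=0$.

### B. Programs

Suppose that track $j$ holds $X\succ0$ and that the tracks ahead of it hold zero. We call $j$ the *front*. Put

$$
\mathsf r(X)=X(I+X)^{-1},\qquad \mathsf p(X)=\mathsf r(X)^2 .
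$$

A unit link led by the front leaves $\mathsf r(X)$ on track $j$ and creates the new front $j+1$, with value $\mathsf p(X)$. In the variable $\Sigma=X^{-1}$, the front is mapped by $\Sigma\mapsto(I+\Sigma)^2$. An input-free link applies a congruence. The tracks behind the front affect neither operation.

A *program* is a composition of these two operations. One example, which uses a single unit link, is

$$
\phi_t(\Sigma)=((1-t)I+t\Sigma)^2,\qquad 0<t<1 .
$$

Fix $c\ge0$. Give matrix indices the *types* $0,1,\dots,c,0,1,\dots$ cyclically, and take matrix sizes of the form $(c+1)2^e$. A matrix is *admissible* if its entries vanish whenever the row and column types differ. Admissible square matrices commute with the sign matrices $S_a$ that flip the indices of type $a$, for $1\le a\le c$.

Let $w=(z,y)$, where $z$ is a vector and $y\in\mathbb R^c$, and set $y_0=1$. For $l$ large enough, store $w$ in off-diagonal entries of the first row and column of a matrix $\iota(w)\in\mathbb S^l$. Put $z$ in columns of type $0$ and $y_a$ in a column of type $a$, and set all other entries to zero. Let $\pi$ read $w$ back from these positions.

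A symmetric $l\times l$ matrix $\mathcal Y(w,\theta)$ is *typed* if each entry of type $(a,b)$ is $y_ay_b$ times a polynomial in $z,y_1^2,\dots,y_c^2$ and the parameters $\theta$. Write

$$
[\mathcal Y]=\operatorname{diag}(\mathcal Y,\dots,\mathcal Y,0_h)\in\mathbb S^d,\qquad d=2h .
$$

**Lemma 3 (Programs compute polynomials).** *There is a size $d$, depending only on $l$ and the number of parameters, with the following property. For every typed $\mathcal Y$, the map*

$$
\Sigma\mapsto\exp\,[\mathcal Y(\pi(\Sigma-I),\theta)]
$$

*is approximated by programs in $C^2$, on compact subsets of $\mathbb S^d_{++}$ and uniformly for $\theta$ in a box. These programs have admissible matrices, rational in $\theta$ with algebraic coefficients, and a positive even number of unit links.*

*Proof.* Let $\mathcal F$ be the class of smooth maps $\varphi:\mathbb S^d\to\mathbb S^d$ for which there are admissible programs $\Pi_j$ with

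$$
2^j\big(\Pi_j(I+2^{-j}\Delta)-I\big)\to\varphi(\Delta)
$$

in $C^2$ on compact sets. This class is closed under composition and under such limits. It contains the derivative at $I$ of every admissible program that fixes $I$.

*Linear maps.* For diagonal $\Gamma=\operatorname{diag}(\gamma_i)\succ0$ and $V=\Gamma^{1/2}(I+\Gamma)^{-1}$, the program

$$
\Sigma\mapsto V(\Sigma+\Gamma)\Gamma^{-1}(\Sigma+\Gamma)V
$$

fixes $I$. Its derivative multiplies entry $(i,j)$ by

$$
\frac{\sqrt{\gamma_i/\gamma_j}}{1+\gamma_i}+\frac{\sqrt{\gamma_j/\gamma_i}}{1+\gamma_j}.
$$

We use three choices of $\Gamma$.

- Scalar $\Gamma$ gives, after composition, multiplication by any positive number.
- The choice $\Gamma=\lambda C^{-2}$, with $\lambda\to\infty$ and rescaling, gives congruence by any diagonal $C\succ0$. Orthogonal congruences, the singular value decomposition within each type, and limits then give every admissible congruence.
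- The choice $\Gamma=\operatorname{diag}(\lambda^{-2}I_h,I_h)$, with $\lambda\to\infty$ and rescaling, deletes the two diagonal blocks.

Congruence by $I+2^{-j-1}\Delta_0$ shows that $\mathcal F$ contains $\Delta\mapsto\Delta+\Delta_0$ for admissible symmetric $\Delta_0$. This is how constants and $\theta$ are inserted.

*Products.* The map $\Sigma\mapsto\Sigma^2$ is the limit of $\phi_t$ as $t\to1$. Squaring $j$ times sends $I+2^{-j}\Delta$ to $e^\Delta+o(1)$. Conversely, $\phi_t$ with $t=2^{-j-1}$ sends $\Sigma$ to $I+2^{-j}(\Sigma-I)+O(4^{-j})$. Hence $\Delta\mapsto e^\Delta-I$ belongs to $\mathcal F$.

For admissible $C_1,C_2\in\mathbb R^{d\times h}$, put $J=C_1^\top\Delta C_2$. The linear maps above produce $\hat J=\left(\begin{smallmatrix}0&J\\J^\top&0\end{smallmatrix}\right)$. A further congruence gives $J+J^\top$, while $2\epsilon^{-2}(e^{\epsilon\hat J}-I)_{11}\to JJ^\top$ as $\epsilon\to0$. Thus $\mathcal F$ contains

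$$
\Delta\mapsto\operatorname{diag}(J+J^\top,0),\qquad \Delta\mapsto\operatorname{diag}(JJ^\top,0). \tag{5}
$$

*Registers.* Two uses of the first map in (5) turn a leading block $\Delta'$ into $\left(\begin{smallmatrix}0&\Delta'\\\Delta'&0\end{smallmatrix}\right)$ and then into $\operatorname{diag}(\Delta',\Delta')$. Repeating this fills the leading $h\times h$ block with copies of $\Delta'$. One more use of the same map yields any sum of terms $C^\top\Delta'C'+C'^\top\Delta'C$ with admissible $C,C'$, one term per copy. If $h$ is large compared with the size of $\Delta'$, we can therefore copy, move and linearly combine entries of equal type at will.

To multiply entries $u$ and $u'$ of types $(a,b)$ and $(a',b)$, arrange that

$$
J=\operatorname{diag}\left(\begin{pmatrix}\Delta'\\I\end{pmatrix},\begin{pmatrix}u\\u'\end{pmatrix}\right),
$$

padded with zeros. Then $JJ^\top$ contains $\Delta'$, and it contains $uu'$ at a position of type $(a,a')$. A fixed number of registers suffices to evaluate polynomials of any degree, one monomial at a time. So $\Delta\mapsto[\mathcal Y(\pi\Delta,\theta)]$ belongs to $\mathcal F$, with $d$ independent of the degree.

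Finally, apply $\phi_t$ with $t=2^{-j-1}$, then the program $\Pi_j$ for this map, and then $j$ approximate squarings. The map $\phi_{1/2}$ has the identity as its derivative at $I$, so inserting it before $\Pi_j$ corrects the parity if needed. By continuity, all constants may be taken algebraic. ∎

### C. Amplification and Filtering

Programs attenuate the front, whereas Lemma 1 requires $D_1\cdots D_L$ to be Schur. We need a part of the ring whose $D$-product is tiny but which preserves the data. With blocks of size $h$ and a large $\mu$, put

$$
\Lambda=\begin{pmatrix}I&0\\0&\mu^{-1}I\end{pmatrix},\quad
\Omega=\mu^2\Lambda,\quad
\bar W=\begin{pmatrix}2I&I\\I&2I\end{pmatrix},\quad
D_0=\begin{pmatrix}0&I\\-8I&3I\end{pmatrix},\quad D=\Lambda D_0 .
$$

Then $D=O(1)$ and $D^2=O(\mu^{-1})$. For a front $j$, a *stage* consists of six links:

1. a unit link led by $j$;
2. a unit link led by $j+1$;
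3. immediately after it, the link $(\Omega^2,I)$;
4. a unit link led by $j+2$;
5. immediately after it, the link $(\Omega\bar W\Omega,D)$;
6. a unit link led by $j+2$.

Write $\mathsf p_2$ and $\mathsf p_3$ for the second and third iterates of $\mathsf p$.

**Lemma 4 (Amplifier).** *A stage advances the front by three tracks. The new value depends only on the old value $X\succ0$ and on $\mu$. It is analytic in $(X,\mu^{-1})$ at $\mu^{-1}=0$, where it equals*

$$
\operatorname{diag}\Big(\mathsf p\big(\mathsf r(\mathsf p_2(X))_{11}\big),\ \mathsf p_3(X)_{11}\Big).
$$

*Proof.* After link 2, track $j+1$ holds $\mathsf r(\mathsf p(X))$ and track $j+2$ holds $\mathsf p_2(X)$.

At link 3, track $j+2$ leads with plan zero, because it was zero before link 2. It therefore passes unchanged. Track $j$ leads with plan $\mathsf r(\mathsf r(X))$. By (4), the new value $X'$ of track $j+1$ satisfies $\Omega X'\Omega\to I$.

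After link 4, tracks $j+2$ and $j+3$ hold $\mathsf r(\mathsf p_2(X))$ and $\mathsf p_3(X)$.

At link 5, track $j+3$ leads with plan zero. It becomes $D^\top\mathsf p_3(X)D\to\operatorname{diag}(0,\mathsf p_3(X)_{11})$. Track $j+1$ leads with plan $Y=\mathsf r(X')$, and $\tilde Y=\Omega Y\Omega\to I$. With $W=\Omega\bar W\Omega$, we get $YWY\to0$ and

$$
(I+WY)^{-1}D=\Lambda(I+\bar W\tilde Y)^{-1}D_0\to\begin{pmatrix}I&0\\0&0\end{pmatrix}.
$$

Track $j+2$ therefore tends to $\operatorname{diag}(\mathsf r(\mathsf p_2(X))_{11},0)$.

Link 6 now gives the stated value on track $j+3$, and the tracks ahead remain zero. Every expression used is analytic at $\mu^{-1}=0$. ∎

Let $\mathcal A_\mu$ consist of eight stages, followed by a constant diagonal congruence that makes $\mathcal A_\infty(I)=I$. For block-diagonal $X$, Lemma 4 gives

$$
\mathcal A_\infty(X)=\operatorname{diag}(\alpha_1(X_{11}),\alpha_2(X_{11})), \tag{6}
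$$

with increasing continuous scalar functions satisfying $\alpha_i(0)=0$. The derivative of $\mathcal A_\infty(\cdot)_{11}$ at $I$ is $\Delta\mapsto b\Delta_{11}$, where $b=\alpha_1'(1)>0$.

The last component transmits inputs near $I$ with bounded distortion, but drives large inputs to infinity very quickly.

**Lemma 5 (Filter).** *Let $\chi_\ell=\phi_{3/4}^{\,\ell}\circ\phi_{1/3}^{\,\ell}$, where the exponents denote iteration. On a complex disc around $1$, $\chi_\ell$ converges uniformly to a function $\chi$ with $\chi(1)=\chi'(1)=1$. If $\Sigma\succeq18I$, then $\chi_\ell(\Sigma)\succeq2^{4^\ell}I$.*

*Proof.* The two maps fix $1$, with multipliers $2/3$ and $3/2$. By Koenigs' theorem [12, Thm. 8.2], a holomorphic germ whose multiplier has modulus different from $0$ and $1$ is conjugate to its linear part. Hence

$$
(3/2)^\ell\big(\phi_{1/3}^\ell(\sigma)-1\big)\qquad\text{and}\qquad\phi_{3/4}^\ell\big(1+(2/3)^\ell u\big)
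$$

converge uniformly near $\sigma=1$ and $u=0$, respectively, to functions with derivative one there. Composing them gives the first claim. The second follows from $\phi_t(\sigma)/9\ge(\sigma/9)^2$ for $t\ge1/3$. ∎

## IV. Embedding Smooth Maps

Let $z$ have a distinguished coordinate $z_\dagger$, which acts as a stop flag. Define

$$
\begin{aligned}
\mathcal K&=\{w:\ |w|_\infty\le3,\ |z_\dagger|\le\tfrac14\},\\
\mathcal K^\dagger&=\{w:\ |w|_\infty\le3,\ z_\dagger\ge\tfrac34,\ y_a\ge\tfrac12\text{ for all }a\}.
\end{aligned}
$$

Consider a map $f_\theta(w)=(\varphi_0,\,y_1\varphi_1,\dots,y_c\varphi_c)$. The $\varphi_i$ are smooth functions of $(z,y_1^2,\dots,y_c^2,\theta)$, and $\theta$ ranges over a compact box $\Theta$. For $c=0$, this is an arbitrary smooth map.

**Theorem 2 (Embedding).** *For every $\tau>0$, there are an integer $T$, rings with Schur $F$, and affine coordinates $(w,\zeta)$ on the block-diagonal symmetric matrices. The rings and coordinates are rational in $\theta$ with algebraic coefficients. Here $\zeta$ is a tuple of matrices, normed by the largest spectral norm, with unit ball $\mathcal B$. For all $\theta\in\Theta$, the $T$-fold iterate $\Psi_\theta$ of (2) has the following properties.*

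- *(a) $\|\Psi_\theta-(f_\theta,0)\|_{C^2}\le\tau$ on $\mathcal K\times\mathcal B$.*
- *(b) $\Psi_\theta$ commutes with linear isometric involutions $\mathcal I_1,\dots,\mathcal I_c$. The map $\mathcal I_a$ acts separately on $w$ and $\zeta$, and changes $w$ only by the sign of $y_a$.*
- *(c) If $E\succeq0$ lies in $\mathcal K^\dagger\times\mathcal B$, its iterates tend to zero. They are bounded uniformly in $E$, and all their gains are stabilizing.*
- *(d) If $E\succeq0$ lies in $\mathcal K\times\mathcal B$, then $\|E\|\ge\frac12$ and the next $T$ gains are stabilizing. Every point of $\mathcal K\times\{0\}$ is positive semidefinite.*

*Proof.* All estimates are uniform in $\theta$. We choose, in order, the numbers $H,\eta,J$, a program, an integer $\ell$, and a number $g$.

**Step 1: The program.** By polynomial approximation of the $\varphi_i$, we may assume that $f_\theta$ is polynomial. Take $d$ from Lemma 3. By (6), choose $H$ so that $\mathcal A_\infty(X)\preceq I/20$ for every block-diagonal $X\succ0$ with $X_{11}\preceq e^{1-0.16H}I$.

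For a small rational $\eta>0$, use the coordinates

$$
E_{i_0}=I-\eta\Delta,\qquad \Delta=[\iota(w)]+\Delta',\qquad \pi\Delta'=0 .
$$

The matrix $\Delta'$ is the first component of $\zeta$. By Lemmas 4 and 5,

$$
\hat w:=\frac1{\eta b}\,\pi\Big(\chi\big(\mathcal A_\infty(I-\eta\Delta)^{-1}\big)-I\Big)=w+O(\eta)
$$

in $C^2$ on bounded sets. Define the typed matrix

$$
\mathcal Y(w,\theta)=\eta\,\iota(f_\theta(w))+H(2z_\dagger)^{2J}\operatorname{diag}\big(y^2_{\operatorname{type}(i)}\big).
$$

The *ideal output* is $X'=\exp(-[\mathcal Y(\hat w,\theta)])$. Choose $\eta$ small and then the integer $J$ large. For $\|\Delta'\|\le1$, we obtain two cases.

- If $w\in\mathcal K$, then $|\hat z_\dagger|\le0.3$. Hence $(I-X')/\eta$ is as close as desired to $[\iota(f_\theta(w))]$ in $C^2$.
- If $w\in\mathcal K^\dagger$, then $\hat z_\dagger\ge0.7$ and $\hat y_a\ge0.4$. Hence $\mathcal Y\succeq(0.16H-1)I$, and $X'$ lies in the interior of a compact set $\mathcal V\subset\mathbb S^d_{++}$ on which $\mathcal A_\infty\preceq I/19$.

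Use Lemma 3 to fix a program approximating $\Sigma\mapsto\exp[\mathcal Y(\pi(\Sigma-I)/(\eta b),\theta)]$ closely enough that both statements persist. It ends with a unit link followed by an input-free link $(0,C)$.

**Step 2: The ring.** Put $\mu=2^{\ell^2}$ and $\nu=2^{-\ell}$, and take $g\ge\mu^6$. Together, the amplifier, the filter $\chi_\ell$ and the program advance the front by an even number $v$ of tracks, where $2\ell\le v=O(\ell)$. Arrange the links in the following order.

- Links $1$–$4$ are idle. Link $5$ is the last unit link of the program, link $6$ is the *cleaning link* $(gI,I)$, and link $7$ is $(0,C)$.
- Links $8$ to $4v+8$ are idle. Set $i_0=2v+8$.
- Next comes the amplifier, with thirty idle links between consecutive stages.
- Then come the filter, the program without its last two links, and at least two idle links.

Choose $L$ even, with $L=O(\ell)$, and set $T=(L-v)/2\ge\ell$. In $T$ iterations, tracks $0,\dots,v$ cross the amplifier, the filter and the whole program once. Track $v$ then sits at position $i_0$.

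All matrices are admissible, so conjugation by $S_a$ commutes with (2). This gives (b).

Let $\Phi_i=D_1\cdots D_i$. Then $\|\Phi_i\|\le2^{O(\ell)}$ and $\|\Phi_L\|\le2^{O(\ell)}\mu^{-4}$. In particular, $F$ is Schur for large $\ell$. Put

$$
\hat E_i=\Phi_i^{-\top}E_i\Phi_i^{-1},\qquad \|E\|_*=\max_{0\le i<L}8^{-i}\|\hat E_i\| .
$$

The remaining components of $\zeta$ are $Z_i=(g/\nu)\,8^{-i}\hat E_i$, for $i\ne i_0$.

**Step 3: Small states.** We claim that, for large $\ell$ and every $g\ge\mu^6$,

$$
\|E^+\|_*\le\tfrac12\|E\|_* \tag{7}
$$

in each of two cases:

- (i) $E\succeq0$ and $\|E\|_*\le\mu^{-6}$;
- (ii) $E$ is complex symmetric and $\|E\|_*\le2\nu/g$.

In the coordinates $\hat E_i$, link $i$ becomes $(\hat W_i,I)$ with $\hat W_i=\Phi_{i-1}W_i\Phi_{i-1}^\top$. The exception is the idle link $L$, which becomes $(0,\Phi_L)$. For every link other than the cleaning link,

$$
\|\hat W_i\|\,8^L\|E\|_*\le2^{O(\ell)}\mu^{-2}\to0 .
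$$

In these coordinates, therefore,

$$
\|\mathcal R_i(Y)\|\le2\|Y\|,\qquad \|\mathcal L_i(X;Y)\|\le2(\|X\|+\|Y\|).
$$

The cleaning link has $\hat W_6=gI$ and obeys the same bounds. In case (i), this follows from $\|(I+gY)^{-1}\|\le1$ and $gY^2(I+gY)^{-2}\preceq Y$. In case (ii), it follows from $\|gY\|=O(\nu)$.

Now (2) gives $\|\hat E_i^+\|\le16\max(\|\hat E_{i-2}\|,\|\hat E_{i-3}\|)$, and the weights contribute a factor $8^{-2}$. At link $L$, the bound $\|\Phi_L\|^2\le8^{-L}$ pays for the reset of the weights. This proves (7).

**Step 4: One passage.** The *background* is the solution of (2) obtained by replacing the initial block $E_{i_0}$ with zero.

Track $j+1$ is influenced only through the plans of track $j$. When the front leads link 3 or 5 of a stage, or the cleaning link, its plan was computed before it became the front. At every other link with an input that it leads, the front advances. Consequently, tracks ahead of the front equal the background. In particular, so do all tracks other than $0,\dots,v$, throughout the $T$ iterations.

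By (7), the scaled background is holomorphic in $Z$ for $\|Z\|\le2$, and has norm at most $2^{1-T}$ after $T$ iterations. Cauchy's estimates make it $O(2^{-T})$ in $C^2$ for $\|Z\|\le1$.

Fix $\ell$, let $E_{i_0}$ range over a compact subset of $\mathbb S^d_{++}$, and let $g\to\infty$. The scaled background is analytic in $1/g$, and the unscaled background vanishes at $1/g=0$. In this limit, tracks $0,\dots,v$ reach the cleaning link with the values described in Section III. These values are positive definite, since each track was once the front and links preserve definiteness.

The cleaning link is led by the even tracks. Tracks $0,2,\dots,v-2$ have positive definite plans. By (4), $g$ times each of the values of tracks $0,\dots,v-1$ after this link is analytic in $1/g$ and tends to $I$. Their final coordinates therefore tend to the constants $Z_i=8^{-i}\nu^{-1}I$, where $i\ge v\ge2\ell$.

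Track $v$ leads with a background plan $Y$, for which $gY$ is holomorphic in $Z$ and of size $O(\nu)$. If $X_v$ is its value before the cleaning link, its final value tends to

$$
C^\top(I+gY)^{-1}X_v(I+gY)^{-1}C. \tag{8}
$$

Thus $\Psi_\theta$ has a $C^2$ limit as $g\to\infty$.

Now let $\ell\to\infty$ in this limit, for inputs in $(\mathcal K\cup\mathcal K^\dagger)\times\mathcal B$. All $Z$-components of the output tend to zero in $C^2$. By Lemmas 4 and 5, (8) tends in $C^2$ to the output constructed in Step 1. Taking $\ell$ large and then $g$ large proves (a). It also shows that inputs in $\mathcal K^\dagger\times\mathcal B$ return with $E_{i_0}\in\mathcal V$ and $\|Z\|\le1$.

**Step 5: Stopping.** For large $\ell$, we have $\mathcal A_\mu\preceq I/18$ on $\mathcal V$. In a passage that starts in $\mathcal V$, Lemma 5 shows that the front leaves the filter with norm at most $2^{-4^\ell}$. The program is fixed and $\|\mathsf p(X)\|\le\|X\|$, so (8) is $O(2^{-4^\ell})$.

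All other blocks are $O(1/g)$ for fixed $\ell$. For $\ell$ large and then $g$ large, the passage ends with $\|E\|_*\le\mu^{-6}$. Case (i) of (7) gives convergence to zero, and compactness gives uniform boundedness.

**Step 6: Stability.** Let $E\succeq0$, and consider the product (3) during any of the passages above. If $W_i$ is a multiple of $I$, then $\|(I+W_iY_i)^{-1}\|\le1$. For links 3 and 5 of a stage, this norm is at most $\|W_i^{1/2}\|\|W_i^{-1/2}\|=O(\mu)$. So every stage contributes $O(\mu^2)$.

Inside the amplifier, only tracks $0,\dots,24$ can differ from the background. They occupy consecutive positions, so at any iteration they supply plans to at most one stage. In every other stage, $\|W_iY_i\|\le2^{O(\ell)}\mu^{-2}$, and the stage contributes $D+O(\mu^{-1})$. Those seven stages contain three disjoint consecutive pairs, and each pair contributes $O(\mu^{-1})$.

Hence (3) has norm at most $2^{O(\ell)}\mu^{-1}<1$. The same bound holds when $\|E\|_*\le\mu^{-6}$. Since $E_{i_0}\succeq I/2$ on $\mathcal K\times\mathcal B$ for small $\eta$, this completes (c) and (d). ∎

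## V. Simulation of Counter Machines

The error in Theorem 2 is small but fixed, whereas a counter may hold arbitrarily large values. We store a counter value $\mathsf n$ as $y\approx2^{-\mathsf n}$. The symmetries turn the errors in $y$ into relative errors. Tuning finitely many parameters then prevents those errors from accumulating.

### A. The Machine and Its Smooth Model

At each step, a counter machine reads its state $q$ and the set $\mathcal Z$ of counters that are zero. It moves to a state $\operatorname{next}(q,\mathcal Z)$ and adds $\delta_a(q,\mathcal Z)\in\{-1,0,1\}$ to counter $a$, never making it negative. Every recursively enumerable $\mathcal S$ is the set of inputs $s$, placed in the first counter, on which some such machine halts [13]. We may assume that the machine empties its counters before it halts.

Add a buffer counter, initially zero, for a total of $c$ counters. Before each original step, *sweep* every original counter $a$, using two *loop states*:

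1. While counter $a$ is positive, decrement it and increment all other counters.
2. While the buffer is positive, apply the opposite change.

A sweep restores all counters. Call a step *free* if it occurs in a loop state and no counter is zero. A free step keeps the state and changes every counter by $\pm1$. Each sweep has at most four steps that are not free, and it makes both counter $a$ and the buffer zero at some time. This gives the following property.

> **(P)** Any time interval in which a given counter is never zero contains at most $8c$ steps that are not free.

Index $z$ by the states, with $z_\dagger$ belonging to the halting state, and let $e_q$ be the unit vectors. Choose smooth functions $\sigma$ and $\varrho$ with

$$
\sigma(u)=0,\ \varrho(u)=1\quad(u\le\tfrac13),\qquad \sigma(u)=1,\ \varrho(u)=u^{-1/2}\quad(u\ge\tfrac23).
$$

Define $f_\theta$ by

$$
\begin{aligned}
\gamma_{q,\mathcal Z}&=\sigma(z_q)\prod_{a\in\mathcal Z}\sigma(y_a^2)\prod_{a\notin\mathcal Z}\big(1-\sigma(y_a^2)\big),\\
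z^+&=\sum_{q,\mathcal Z}\gamma_{q,\mathcal Z}\,e_{\operatorname{next}(q,\mathcal Z)},\qquad
y_a^+=y_a\,\varrho(y_a^2)\sum_{q,\mathcal Z}\gamma_{q,\mathcal Z}\,m_a(q,\mathcal Z),
\end{aligned}
$$

where $q$ runs over the nonhalting states. The multiplier $m_a(q,\mathcal Z)$ is $2^{-\delta_a(q,\mathcal Z)}$, except that a parameter $\theta_{q,a}\in[-\frac18,\frac18]$ is added for free steps.

Apply Theorem 2 with a small rational $\tau$, and put $\mathcal E=\Psi_\theta-(f_\theta,0)$. Below, implied constants depend only on $c$. We use the norm $\|(w,\zeta)\|=\max(|w|_\infty,\|\zeta\|)$.

For a point $\xi$, let $\xi^a=(\xi-\mathcal I_a\xi)/2$ be its *odd part*. Symmetry and the mean value inequality give

$$
\|\mathcal E(\xi)^a\|\le\tau\|\xi^a\|\qquad\text{on }\mathcal K\times\mathcal B. \tag{9}
$$

### B. Exact Multipliers

**Lemma 6 (Tuning).** *There is an algebraic $\theta$ with $|\theta|_\infty\le2\tau$ for which the following holds. For every loop state $q$, the map $\Psi_\theta$ has a fixed point $\xi_q$ within $\tau$ of $(e_q,0,0)$, which is fixed by all $\mathcal I_a$. On the odd subspace of $\mathcal I_a$, the derivative $D\Psi_\theta(\xi_q)$ has the eigenvalue $2^{-\delta_a(q,\emptyset)}$. It has a corresponding left eigenvector $(1,\omega)$, whose first entry belongs to $y_a$, with $\|\omega\|\le8\tau$.*

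*Proof.* Consider the points fixed by all $\mathcal I_a$ and within $1/4$ of $(e_q,0,0)$. There $f_\theta$ is constant, so $\Psi_\theta$ is a contraction of this set. This gives $\xi_q$, continuously in $\theta$.

The derivative at $\xi_q$ preserves each odd subspace. On that subspace it has the form

$$
\begin{pmatrix}m+J_{11}&J_{12}\\J_{21}&J_{22}\end{pmatrix},\qquad m=2^{-\delta_a}+\theta_{q,a},\quad\|J_{ij}\|\le\tau .
$$

The left eigenvector equations are

$$
\lambda=m+J_{11}+\omega J_{21},\qquad \omega=(J_{12}+\omega J_{22})/\lambda .
$$

They define a contraction on $\|\omega\|\le1$. The solution is continuous in $\theta$ and satisfies $|\lambda-m|\le2\tau$ and $\|\omega\|\le8\tau$.

The map $\theta\mapsto(m-\lambda)_{q,a}$ therefore sends the box $|\theta|_\infty\le2\tau$ into itself. Brouwer's theorem gives a fixed point, at which every $\lambda$ equals $2^{-\delta_a}$.

The conditions of the lemma are semialgebraic with algebraic coefficients. By the Tarski–Seidenberg transfer principle [14], a nonempty set of this kind contains an algebraic point. ∎

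### C. Proof of Theorem 1

Fix $\theta$ as in Lemma 6. Let $(q_t,\mathsf n_t)$ be the run of the machine on input $s$. Start from

$$
\xi_0=\big(e_{q_0},\,(2^{-s},1,\dots,1),\,0\big),\qquad \xi_{t+1}=\Psi_\theta(\xi_t),
$$

and write $\xi_t=(z_t,y_t,\zeta_t)$. The initial matrix is positive semidefinite, and it is affine in $2^{-s}$ with algebraic coefficients.

Put $\varepsilon_{t,a}=\ln(2^{\mathsf n_{t,a}}y_{t,a})$. We prove by induction, up to and including the halting time, that

$$
|z_t-e_{q_t}|_\infty\le\tau,\qquad\|\zeta_t\|\le\tau,\qquad\|\xi_t^a\|=y_{t,a}>0,\qquad|\varepsilon_{t,a}|\le\tfrac1{10}. \tag{10}
$$

These conditions hold at $t=0$.

*One step.* Assume (10) up to time $t$. Then $y_{t,a}^2\ge e^{-0.2}>2/3$ if $\mathsf n_{t,a}=0$, and $y_{t,a}^2\le e^{0.2}/4<1/3$ otherwise. So $f_\theta$ reads the configuration exactly, and the first two bounds hold at time $t+1$.

By (9),

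$$
y_{t+1,a}=2^{-\delta_a}\tilde y\,(1+O(\tau)),
$$

where $\tilde y=1$ if the counter is zero and $\tilde y=y_{t,a}$ otherwise. In particular, $y_{t+1,a}\ge y_{t,a}/4$. The odd part of $\zeta_{t+1}$ has norm at most $\tau y_{t,a}\le y_{t+1,a}$, which proves the third condition.

Moreover, each step changes $\varepsilon_{t,a}$ by $O(\tau)$, except that a step at which counter $a$ is zero resets it to $O(\tau)$.

*A run of free steps.* Consider consecutive free steps, all in one loop state $q$, and put $d_t=\|\xi_t-\xi_q\|$. Initially $d_t\le1$. Since $\mathcal E$ is $\tau$-Lipschitz,

$$
d_{t+1}\le3\max_ay_{t,a}+\tau d_t .
$$

Each counter takes distinct positive values during the run, so $\sum_ty_{t,a}\le2$. Hence $\sum_td_t=O(1)$, however long the run is.

The segment from $\mathcal I_a\xi_t$ to $\xi_t$ lies within $d_t$ of $\xi_q$. The bound on the second derivative of $\mathcal E$ therefore gives

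$$
\xi_{t+1}^a=D\Psi_\theta(\xi_q)\,\xi_t^a+O(\tau d_t\|\xi_t^a\|).
$$

Let $u_t=(1,\omega)\xi_t^a=y_{t,a}(1+O(\tau))$. By Lemma 6,

$$
u_{t+1}=2^{-\delta_a}u_t\,(1+O(\tau d_t)).
$$

Thus the entire run changes $\varepsilon_{t,a}$ by only $O(\tau)$.

*Closing the induction.* By (P), only $O(1)$ nonfree steps and $O(1)$ free runs have occurred since counter $a$ was last zero, or since time $0$. Hence $\varepsilon_{t+1,a}=O(\tau)$. This proves (10) once $\tau$ is small in terms of $c$.

*The two outcomes.* If $s\notin\mathcal S$, the orbit stays in $\mathcal K\times\mathcal B$ forever. By Theorem 2(d), $\|E_{tT}\|\ge1/2$ for all $t$, so the iteration does not converge.

If $s\in\mathcal S$, the machine halts with all counters zero. The orbit then enters $\mathcal K^\dagger\times\mathcal B$, and Theorem 2(c) gives $E_k\to0$.

In both cases every gain is stabilizing, and compactness bounds the iterates uniformly in $s$. Lemma 2 transfers the construction to the horizons $(N,M)$. Lemma 1 then gives the required LQR problem. ∎

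## VI. Conclusions

For $2\le N\le M\le2N-2$, convergence of terminal cost policy iteration from a given initialization is undecidable for a fixed LQR problem with algebraic data. This remains true when the iterates are known to be bounded and all gains are known to be stabilizing. Computable sufficient conditions such as those of [1] can be sharpened, but they cannot be made complete.

The construction does not cover other horizon pairs, rational data, or the safeguarded algorithms of [1]. It also leaves open whether convergence from every point of an invariant order interval is decidable.
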